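\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\image}{\operatorname{image}}
\newcommand{\norm}[1]{\lVert#1\rVert}
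\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Corners of Infinite Index for Manifold-Valued Constraints:\\ Rigidity of Banach Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergmann, Herzog, Ortiz L\'opez and Schiela asked how corners of infinite index should be defined for constrained optimization on Banach manifolds.
We show that their definition produces no such corner when $\R^\ell$ is merely replaced by a Banach lattice.
We therefore use local models $Ax\le b$, where $A$ maps onto a Banach lattice and $b\ge0$, and prove that these models are rigid.
On each nearly active subsystem of inequalities, every $C^1$ change of adapted charts acts as a fixed lattice isomorphism times a positive multiplier.
If $A$ is right invertible, then diffeomorphic corners are linearly equivalent for lattices $C(\Omega)$ and $C^1$ charts, and for order continuous lattices and $C^2$ charts.
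This fails for general lattices.
As an application, we list all full-dimensional lattice corners in separable Hilbert manifolds up to $C^2$-equivalence.
Finally, we deduce that the cone of feasible directions and first- and second-order optimality conditions do not depend on the adapted $C^2$ chart.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C48, 49K27, 58B10, 46B42

\section{Introduction}

Contact problems and state-constrained control problems often confine a manifold-valued function to a given region at every point of its domain.
They are instances of
\begin{equation}\label{eq:problem}
	\begin{aligned}
		\text{Minimize}\quad & f(p),\quad\text{where } p\in\cM\\
		\text{subject to}\quad & g(p)\in\cK,
	\end{aligned}
\end{equation}
with a mapping $g\colon\cM\to\cN$ between Banach manifolds and a subset $\cK\subset\cN$.

In finite dimensions, Bergmann, Herzog, Ortiz L\'opez and Schiela \cite{BHOS} developed a first- and second-order theory for \eqref{eq:problem}.
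They take $\cK$ to be a submanifold with corners \cite{Michor}.
This means that each $q\in\cK$ is the origin of an adapted chart in which $\cK$ reads
\begin{equation}\label{eq:cone}
	\{x\in E_0: Ax\le0\},
\end{equation}
where $E_0$ is a subspace and $A\colon E_0\to\R^\ell$ is surjective.
The number $\ell$ is the index of the corner.
Their theory is independent of charts because a transition map between adapted charts preserves the index and the facets.
In \cite[Sec.~10]{BHOS} they pose the problem of finding a useful definition of corners of index $\ell=\infty$.

The difficulty is already visible for the set of all $x\in C[-1,1]$ with $x(t)\le t^2$.
At $x=0$ a single inequality is active, and the tangent cone is a half space.
Yet every neighborhood of $0$ contains points at which a continuum of inequalities is active.
A definition has to account for these nearly active inequalities.
Since they leave no trace in the tangent cone, the finite-dimensional argument does not show that they have any meaning independent of charts.

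In this paper we answer the question with the following results.
\begin{enumerate}
	\item
	If $\cK$ has the form \eqref{eq:cone} in a chart at each of its points, with $A$ mapping onto a Banach lattice, then all these lattices have finite dimension (Corollary~\ref{cor:nogo}).
	We thus replace $Ax\le0$ by $Ax\le b$ with $b\ge0$ and speak of \emph{lattice corners}.
	These include pointwise inequality constraints with independent active gradients on continuous manifold-valued functions (Example~\ref{ex:maps}).
	\item
	Our main result, Theorem~\ref{thm:rigid}, holds for arbitrary Banach lattices.
	It states that a $C^1$ transition map, however nonlinear and nonlocal, can only relabel and rescale each nearly active subsystem of inequalities.
	The relabeling does not depend on the point.
	This provides a well-defined index.
	\item
	Suppose that $A$ is right invertible.
	Then diffeomorphic corners are linearly equivalent if the lattices are of the form $C(\Omega)$, or if they are order continuous and the diffeomorphism is of class $C^2$ (Theorem~\ref{thm:linear}).
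	The derivative is in general not such an equivalence, and for other lattices there may be none.
	We obtain complete classifications in two cases (Corollaries~\ref{cor:hilbert} and~\ref{cor:C}).
	\item
	For $C^2$ charts, the cone of feasible directions is intrinsic, although it need not be closed.
	So are the Hessian of the Lagrangian on the critical cone and the curvature term in the second-order conditions (Section~\ref{sec:opt}).
\end{enumerate}

Banach manifolds with corners of finite index are treated in \cite{MO}, and manifolds with more general boundaries in \cite{Graham}.
Equality-constrained problems on infinite-dimensional manifolds have been studied in \cite{SO,WS}.
Charts that turn a convex set into a cone underlie the reduction approach of \cite[Sec.~3.4.4]{BS}.
The use of lattices as infinite-dimensional substitutes for polyhedra goes back to Mignot \cite{Mignot} and Haraux \cite{Haraux}.
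In a fixed chart, the optimality conditions of Section~\ref{sec:opt} are classical \cite{ZK,MZ,Kawasaki,BS}; our contribution there is their invariance.
The closest relatives of (ii) and (iii) known to us are theorems of Banach--Stone type for nonlinear order isomorphisms, see \cite{Kaplansky,Schaeffer}.
These concern order preserving maps defined on a whole lattice or cone.
Our maps need not preserve the order, and their domain need not contain the apex of the cone.

We proceed as follows.
Section~\ref{sec:conical} contains the obstruction to conical charts, and Section~\ref{sec:def} introduces lattice corners.
In Section~\ref{sec:division} we prove a division theorem, which is applied to transition maps in Section~\ref{sec:transition}.
Linearization and classification follow in Section~\ref{sec:linear}, and optimality conditions in Section~\ref{sec:opt}.

All spaces are real, and $B_r$ is the open ball of radius $r$ about $0$.
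For a closed convex set $C$ and $x\in C$, the tangent cone $T_C(x)$ is the closure of $\R_+(C-x)$, and $L_C(x)=T_C(x)\cap-T_C(x)$.
As $T_C(x)$ is also the contingent cone, both objects are transported by the derivative of a diffeomorphism between convex sets.
The polar of a cone $P$ is $P^\circ$.
A \emph{$C^k$-equivalence} between sets $C\ni0$ and $\tilde C\ni0$ in Banach spaces is a $C^k$-diffeomorphism $\Theta\colon U\to\tilde U$ between open neighborhoods of $0$ with $\Theta(0)=0$ and $\Theta(C\cap U)=\tilde C\cap\tilde U$.
It is a \emph{linear equivalence} if $\Theta$ is linear.

For the following facts about a Banach lattice $X$ we refer to \cite{MN}.
If $I$ is a closed ideal, then $X/I$ is a Banach lattice and the quotient map $\pi_I$ is a lattice homomorphism.
The closed ideals of $X/I$ are the spaces $J/I$ with closed ideals $J\supset I$, and we also write $\pi_J$ for the map $X/I\to X/J$.
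The disjoint complement $a^\perp=\{w:\abs w\wedge\abs a=0\}$ is a closed ideal.
For $e\ge0$, Kakutani's theorem identifies the principal ideal $X_e=\bigcup_{t>0}[-te,te]$ with a lattice $C(Q)$, where $Q$ is compact and $e$ becomes $1$.
An operator $N$ is \emph{central} if $\abs{Nw}\le c\abs w$ for some $c$ and all $w$.
The central operators form the space $Z(X)$, which carries the operator norm.
For $X=C(\Omega)$ with $\Omega$ compact, the maps $\pi_I$ are the restrictions to closed subsets, and the central operators are the multiplications by continuous functions.

\section{Conical Charts}\label{sec:conical}

We first examine the literal extension of the definition in \cite{BHOS}.
To exclude its variants as well, we admit arbitrary convex cones as models.

\begin{definition}
	A subset $\cK$ of a Banach manifold is \emph{conical} at $q\in\cK$ if there are a $C^1$ chart $(\cU,\psi)$ with $\psi(q)=0$ and a closed convex cone $P$ such that $\psi(\cK\cap\cU)=P\cap\psi(\cU)$.
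	We call $P$ a \emph{model cone} of $\cK$.
\end{definition}

\begin{lemma}\label{lem:riesz}
	Let a closed convex set $C$ be conical at $x$.
	If $y\in C$ is sufficiently close to $x$ and $L_C(y)\subset L_C(x)$, then $L_C(y)=L_C(x)$.
\end{lemma}
\begin{proof}
	We may assume $\psi'(x)=\id$, so that $P=T_C(x)$.
	Since $P+L_C(x)=P$, we have $L_C(x)\subset L_P(\psi(y))=\psi'(y)L_C(y)$.
	Hence each unit vector of $L_C(x)$ has distance at most $\norm{\psi'(y)^{-1}-\id}$ from $L_C(y)$.
	Once this number is less than $1$, Riesz's lemma shows that $L_C(y)$ is not a proper subspace of $L_C(x)$.
\end{proof}

The next result says that infinitely many active constraints cannot be released one after the other.

\begin{theorem}\label{thm:nogo}
	Suppose that $\cK$ is conical at each of its points, and let $P$ be a model cone.
	Then there are no infinite sequences $e_j\in P$ and $\mu_j\in P^\circ$ with $\mu_je_j<0$ and $\mu_je_i=0$ for all $i<j$.
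\end{theorem}
\begin{proof}
	Assume that such sequences exist.
	Scale the $e_j$ so that $x=\sum_je_j$ converges absolutely and lies in $\psi(\cU)$.
	Then $P$ is conical at $x$.
	Put $y_k=e_1+\dots+e_k$, and recall that $T_P(y)$ is the closure of $P-\R_+y$.
	From $x-y_k\in P$ we obtain $T_P(y_k)\subset T_P(x)$, and from $x-e_{k+1}\in P$ we obtain $e_{k+1}\in L_P(x)$.
	On the other hand, $\mu_{k+1}\le0$ on $T_P(y_k)$, so $-e_{k+1}\notin T_P(y_k)$.
	Thus $L_P(y_k)\subsetneq L_P(x)$ for all $k$.
	Since $y_k\to x$, this contradicts Lemma~\ref{lem:riesz}.
\end{proof}

\begin{corollary}\label{cor:nogo}
	Suppose that $\cK$ is conical at each of its points.
	Then no model cone has the form \eqref{eq:cone} with a closed subspace $E_0$ and a bounded surjection $A\colon E_0\to X$, where $X$ is
	\begin{enumerate}
		\item an infinite-dimensional Banach lattice, or
		\item a pointwise ordered Banach space that contains $C_c^\infty(\Omega)$ and embeds continuously in $L^1_{\mathrm{loc}}(\Omega)$, for a non-empty open set $\Omega\subset\R^d$, $d\ge1$.
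	\end{enumerate}
\end{corollary}
\begin{proof}
	In both cases there is an infinite sequence of disjoint, non-zero elements $a_j\ge0$; in case (ii) we take test functions.
	There are positive bounded functionals $\lambda_j$ with $\lambda_ja_j>0$ and $\lambda_ja_i=0$ for $i\ne j$.
	Indeed, use a positive functional on $X/a_j^\perp$ in case (i), and integration against $a_j$ in case (ii).
	Choose $e_j$ with $Ae_j=-a_j$, let $\mu_j$ extend $\lambda_jA$, and apply Theorem~\ref{thm:nogo}.
\end{proof}

In particular, passing to a Sobolev space or to a space $C^k$ does not remove the obstruction.

\section{Submanifolds with Lattice Corners}\label{sec:def}

We keep the surjectivity of $A$, which expresses the independence of the inequalities.
What we give up is the requirement that all of them be active at the origin of the chart.

\begin{definition}[Submanifold with lattice corners]\label{def:corner}
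	A \emph{model} in a Banach space $E$ is a set
	\begin{equation*}
		C=\{x\in E_0: Ax\le b\},
	\end{equation*}
	where $E_0\subset E$ is a closed complemented subspace, $X$ is a Banach lattice, $A\colon E_0\to X$ is bounded, linear and surjective, and $0\le b\in X$.
	A subset $\cK$ of a Banach manifold $\cN$ of class $C^k$, $k\ge1$, is a \emph{submanifold with lattice corners} if for each $q\in\cK$ there are a chart $(\cU,\psi)$ with $\psi(q)=0$ and a model $C$ such that $\psi(\cK\cap\cU)=C\cap\psi(\cU)$.
	Such a chart is \emph{adapted} at $q$.
\end{definition}

A finite-dimensional Banach lattice is isomorphic to some $\R^\ell$, and the inequalities with $b_i>0$ disappear when $\cU$ is made smaller.
In finite dimensions we thus recover the notion used in \cite{BHOS}.

\begin{example}\label{ex:submersion}
	Let $G\in C^k(\cN,X)$ and $G(q)\le0$, and suppose that $G'(q)$ has a bounded right inverse.
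	By the inverse function theorem, $G$ takes the form $Ax-b$ with $b=-G(q)$ in a suitable chart.
	This chart is adapted to $\{G\le0\}$ at $q$.
\end{example}

\begin{example}\label{ex:maps}
	Let $\cN_0$ be a smooth finite-dimensional manifold and $\cK_0=\{\phi_1\le0,\dots,\phi_\ell\le0\}$, with smooth functions $\phi_i$ whose active differentials are independent at each point of $\cK_0$.
	For a compact metric space $\Omega$, the set $C(\Omega,\cK_0)$ is a submanifold with lattice corners of the smooth Banach manifold $C(\Omega,\cN_0)$; for the latter see \cite{Eells}.

	To verify this, fix $y\in C(\Omega,\cK_0)$ and put $\Omega_i=\{\phi_i\circ y\ge-\varepsilon\}$.
	By compactness we can choose $\varepsilon>0$ such that, for every $t$, the differentials $\phi_i'(y(t))$ with $t\in\Omega_i$ are independent.
	Near $y$, the constraint reads
	\begin{equation*}
		G(z)=(\phi_i\circ z|_{\Omega_i})_i\le0\quad\text{in } X=C(\Omega_1\sqcup\dots\sqcup\Omega_\ell).
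	\end{equation*}
	A partition of unity yields continuous vector fields $\xi_i$ along $y$ with $\phi_j'(y)\xi_i=\delta_{ij}$ on $\Omega_j$.
	If $\mathcal E_i\colon C(\Omega_i)\to C(\Omega)$ are bounded linear extension operators \cite{Dugundji}, then $w\mapsto\sum_i(\mathcal E_iw_i)\xi_i$ is a right inverse of $G'(y)$.
	Now Example~\ref{ex:submersion} applies.
\end{example}

We fix some notation for a model $C$.
By the open mapping theorem there is $\gamma>0$ such that each $w\in X$ equals $Ah$ for some $h$ with $\norm h\le\gamma\norm w$.
The \emph{slack} is $s(x)=b-Ax$.
For $x\in C$, let $I(x)$ be the closure of the principal ideal $X_{s(x)}$.
Each closed ideal $I$ selects a subsystem $\pi_IAx\le\pi_Ib$ of inequalities, which is active on the face
\begin{equation*}
	C_I=\{x\in C: s(x)\in I\}=\{x\in C: I(x)\subset I\}.
\end{equation*}
The \emph{nearly active} subsystems are those that belong, for small $r>0$, to
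\begin{equation*}
	\cI_r=\{I\subset X\text{ closed ideal}:\norm{\pi_Ib}<r\}.
\end{equation*}

\begin{lemma}\label{lem:basic}
	Let $C$ be a model and $I$ a closed ideal.
	\begin{enumerate}
		\item For $w\ge0$ there is $w_1$ with $0\le w_1\le w$, $\pi_Iw_1=\pi_Iw$ and $\norm{w_1}\le2\norm{\pi_Iw}$.
		\item For $x\in C$ there is $z\in C_I$ with $\norm{z-x}\le2\gamma\norm{\pi_Is(x)}$.
		\item For $x\in C$ we have $T_C(x)=\{h\in E_0:\pi_{I(x)}Ah\le0\}$.
		This cone spans $E_0$, and $L_C(x)=A^{-1}I(x)$.
		\item If $x\in E_0$, $\norm{Ax}<r$, and $\pi_Js(x)\ge0$ for all $J\in\cI_r$, then $x\in C$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(i) Choose $u\in I$ with $\norm{w-u}\le2\norm{\pi_Iw}$, and put $w_1=w-w\wedge u^+$.
	Then $w_1=(w-u^+)^+\le\abs{w-u}$.

	(ii) Apply (i) to $w=s(x)$, and put $z=x+h$ with $Ah=w_1$ and $\norm h\le\gamma\norm{w_1}$.

	(iii) The inclusion ``$\subset$'' follows from $A(y-x)\le s(x)$ for $y\in C$.
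	Conversely, let $(Ah)^+\in I(x)$.
	Choose $w_j\to(Ah)^+$ with $w_j\le t_js(x)$ and $t_j>0$, and then $h_j\to h$ with $Ah_j=w_j-(Ah)^-$.
	We have $x+h_j/t_j\in C$, so $h\in T_C(x)$.
	Finally, every $h\in E_0$ can be written as
	\begin{equation}\label{eq:split}
		h=h_1-h_2\quad\text{with } Ah_i\le0\text{ and }\norm{h_i}\le(1+\gamma\norm A)\norm h,
	\end{equation}
	by solving $Ah_1=-(Ah)^-$.

	(iv) Put $J=(s(x)^-)^\perp$.
	Then $\pi_Js(x)\le0$, that is, $0\le\pi_Jb\le\pi_JAx$, and so $J\in\cI_r$.
	The assumption now gives $s(x)^-\in J$, whence $s(x)^-=0$.
\end{proof}

We can also say at which individual points the right hand side $b$ can be removed.

\begin{proposition}
	A model $C$ is conical at $0$ if and only if the principal ideal $X_b$ is closed.
\end{proposition}
\begin{proof}
	If $X_b$ is closed, then by the open mapping theorem $[-b,b]$ is a neighborhood of $0$ in $X_b=I(0)$.
	Hence $(Ah)^+\le b$ for all small $h\in T_C(0)$, and $C$ agrees with $T_C(0)$ near $0$.

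	If $C$ is conical at $0$, then $\dist(h,C)=o(\norm h)$ for $h\in T_C(0)$.
	We apply this to preimages of elements $0\le w\in I(0)$ and find $\varepsilon>0$ such that $\norm{(w-b)^+}\le\varepsilon/2$ whenever $\norm w=\varepsilon$.
	By scaling, each $0\le w\in I(0)$ satisfies $w\le\varepsilon^{-1}\norm w\,b+w_1$ with $0\le w_1\in I(0)$ and $\norm{w_1}\le\norm w/2$.
	Iteration gives $w\le2\varepsilon^{-1}\norm w\,b$, so $I(0)=X_b$.
\end{proof}

For $X=C(\Omega)$ the condition says that the contact set $\{b=0\}$ is open.
If $\Omega$ is connected, the contact set must therefore be empty or all of $\Omega$.

\section{Division by the Slack}\label{sec:division}

By Hadamard's lemma, a $C^1$ function that vanishes on a facet $\{x_i=0\}$ of an orthant is a continuous multiple of $x_i$.
We need a version for lattices such as $L^p(0,1)$, which have no individual coordinates.
We begin with two elementary facts.
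The description of central operators in (i) is classical; cf.\ \cite[Sec.~3.1]{MN}.

\begin{lemma}\label{lem:ideals}
	Let $X$ be a Banach lattice.
	\begin{enumerate}
		\item If $c\ge0$ and $\norm{\pi_Iw}\le c\norm{\pi_Ia}$ for all closed ideals $I$, then $\abs w\le c\abs a$.
		Consequently, a bounded operator $N$ is central if and only if it leaves all closed ideals invariant, and then $\abs{Nw}\le\norm N\abs w$.
		\item If $I$, $J$ are closed ideals and $\norm{\pi_Iw}\le\frac14\norm w$ for all $w\in J$, then $J\subset I$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	(i) For $c'>c$ put $u=(\abs w-c'\abs a)^+$ and $I=u^\perp$.
	Then $\abs{\pi_Iw}\ge c'\abs{\pi_Ia}$, which together with the assumption forces $\pi_Ia=\pi_Iw=0$.
	Thus $u\in u^\perp$ and $u=0$.
	If $N$ leaves $I$ invariant, then $\norm{\pi_INw}\le\norm N\norm{\pi_Iw}$, which gives the second claim.

	(ii) For $0\le w\in J$ take $w_1$ from Lemma~\ref{lem:basic}(i).
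	Then $w_1\in J$ and $\norm{w_1}\le2\norm{\pi_Iw_1}\le\frac12\norm{w_1}$.
	Hence $w_1=0$ and $w\in I$.
\end{proof}

\begin{theorem}\label{thm:division}
	Let $C$ be a model, $\kappa=1+2\gamma(1+\norm A)$, $r_0>0$, $r=r_0/\kappa^2$ and $I\in\cI_r$.
	Let $F\colon E_0\cap B_{r_0}\to X/I$ be of class $C^1$ with $\norm{F'}\le\varepsilon$ on $C\cap B_{r_0}$.
	Suppose that
	\begin{equation}\label{eq:vanish}
		\pi_JF=0\quad\text{on } C_J\cap B_{r_0}\quad\text{for all closed ideals } J\supset I.
	\end{equation}
	Then there is a unique continuous map $N\colon C\cap B_r\to Z(X/I)$ such that
	\begin{equation*}
		F(x)=N(x)\,\pi_Is(x)\quad\text{for all } x\in C\cap B_r.
	\end{equation*}
	It satisfies $\norm{N(x)}\le2\gamma\varepsilon$.
	If $F'$ has Lipschitz constant $\Lambda$ on $C\cap B_{r_0}$, then $N$ has Lipschitz constant $2\gamma\kappa\Lambda$.
\end{theorem}
\begin{proof}
	We write $Y=X/I$ and $\sigma=\pi_Is$.

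	\emph{Step 1: The quotient $F/\sigma$ is bounded.}
	Let $x\in C\cap B_{\kappa r}$ and $J\supset I$.
	Then $\norm{\pi_Js(x)}<(1+\norm A)\kappa r$, so the point $z\in C_J$ from Lemma~\ref{lem:basic}(ii) lies in $B_{r_0}$.
	By \eqref{eq:vanish} and the mean value inequality,
	\begin{equation}\label{eq:bound}
		\norm{\pi_JF(x)}\le2\gamma\varepsilon\norm{\pi_Js(x)}.
	\end{equation}
	Lemma~\ref{lem:ideals}(i), applied in $Y$, gives $\abs{F(x)}\le2\gamma\varepsilon\,\sigma(x)$.

	\emph{Step 2: Comparison of the quotients at two points.}
	Let $x_1,x_2\in C\cap B_r$, and identify the principal ideal of $\sigma(x_1)+\sigma(x_2)$ with $C(Q)$.
	It contains $\sigma_i=\sigma(x_i)$ and $F_i=F(x_i)$.
	Fix $\omega\in Q$ at which both numbers $\alpha_i=\sigma_i(\omega)$ are positive, and put $\lambda_i=F_i(\omega)/\alpha_i$.
	Our aim is to estimate $\abs{\lambda_1-\lambda_2}$.
	Evaluation at $\omega$ need not be continuous in the norm of $Y$, so we replace it by a quotient map.

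	Put $w=\alpha_1^{-1}s(x_1)\wedge\alpha_2^{-1}s(x_2)\in X$ and $\bar w=\pi_Iw\in C(Q)$, so that $\bar w(\omega)=1$.
	Given $\delta>0$, there is an open neighborhood $V$ of $\omega$ on which
	\begin{equation*}
		\abs{\sigma_i-\alpha_i\bar w}\le\delta\alpha_i\bar w
		\quad\text{and}\quad
		\abs{F_i-\lambda_i\alpha_i\bar w}\le\delta\alpha_i\bar w,\qquad i=1,2.
	\end{equation*}
	Choose $0\le\chi\in C(Q)$ with $\chi(\omega)>0$ and $\chi=0$ outside $V$, and define $J\supset I$ by $J/I=\chi^\perp$.
	This ideal contains all functions that vanish on $V$.
	Hence inequalities that hold on $V$ hold in $X/J$.
	Moreover, $a=\pi_Jw$ is not zero, because $\bar w\wedge\chi\ne0$.
	With $d_i=\alpha_i\norm a$ we obtain
	\begin{equation}\label{eq:approx}
		\norm{\pi_Js(x_i)-\alpha_ia}\le\delta d_i,
		\qquad
		\norm{\pi_JF_i-\lambda_i\alpha_ia}\le\delta d_i.
	\end{equation}
	From $\alpha_iw\le s(x_i)$ we get $d_i\le(1+\norm A)r$.
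	Below, the constants in $O(\delta)$ do not depend on $J$.
	Subtracting the relations \eqref{eq:approx} for $i=1,2$ gives
	\begin{equation}\label{eq:d}
		\abs{d_1-d_2}\le\norm A\norm{x_1-x_2}+O(\delta),
		\qquad
		\abs{\lambda_1d_1-\lambda_2d_2}\le\varepsilon\norm{x_1-x_2}+O(\delta).
	\end{equation}

	By Lemma~\ref{lem:basic}(i) there is $h\in E_0$ with $0\le Ah\le w$, $\pi_JAh=a$ and $\norm h\le2\gamma\norm a$.
	This single direction leads from both points almost to the face $C_J$, without leaving $C$.
	Indeed, $z_i=x_i+\alpha_ih$ lies in $C\cap B_{\kappa r}$, and $\norm{\pi_Js(z_i)}\le\delta d_i$ by \eqref{eq:approx}.
	Thus $\norm{\pi_JF(z_i)}\le2\gamma\varepsilon\delta d_i$ by \eqref{eq:bound}.
	We integrate $F'$ from $x_i$ to $z_i$, divide by $\alpha_i$, and use \eqref{eq:approx} again:
	\begin{equation*}
		\Bigl\lVert\lambda_ia+\pi_J\int_0^1F'(x_i+t\alpha_ih)\,h\,dt\Bigr\rVert\le(1+2\gamma\varepsilon)\,\delta\norm a.
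	\end{equation*}
	It follows that
	\begin{equation}\label{eq:lambda}
		\abs{\lambda_1-\lambda_2}\le2\gamma\max_{0\le t\le1}\norm{F'(x_1+t\alpha_1h)-F'(x_2+t\alpha_2h)}+O(\delta).
	\end{equation}
	By \eqref{eq:d}, the two arguments of $F'$ differ by at most $\kappa\norm{x_1-x_2}+O(\delta)$.
	In the Lipschitz case, $\delta\to0$ therefore yields
	\begin{equation}\label{eq:lip}
		\abs{\lambda_1-\lambda_2}\le2\gamma\kappa\Lambda\norm{x_1-x_2}.
	\end{equation}

	In the general case, fix $x\in C\cap B_r$ and $\eta>0$.
	Choose $\beta>0$ such that $F'$ oscillates by at most $\eta$ on $C\cap(x+B_\beta)$, and let $x_1,x_2\in x+B_{\beta/2}$.
	If $d_1,d_2\le\beta/(4\gamma)$, then the maximum in \eqref{eq:lambda} is at most $\eta$.
	If, say, $d_1>\beta/(4\gamma)$, then we use $\abs{\lambda_2}\le2\gamma\varepsilon$ and \eqref{eq:d} to get $\abs{\lambda_1-\lambda_2}\,d_1\le\kappa\varepsilon\norm{x_1-x_2}+O(\delta)$.
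	Letting $\delta\to0$, we arrive at
	\begin{equation}\label{eq:cont}
		\abs{\lambda_1-\lambda_2}\le\max\{2\gamma\eta,\;4\gamma\kappa\varepsilon\beta^{-1}\norm{x_1-x_2}\}.
	\end{equation}

	\emph{Step 3: Construction of $N$.}
	A central operator on a principal ideal is a multiplication, and is thus determined by its value at the generator.
	By Step~1 there is exactly one central operator $N_0(x)$ on $Y_{\sigma(x)}$ with $N_0(x)\sigma(x)=F(x)$.
	In the representation of any larger principal ideal, it multiplies by $F(x)/\sigma(x)$ where $\sigma(x)>0$, since this formula defines such an operator.
	For $u\in Y$ put
	\begin{equation*}
		G_u=\{x\in C\cap B_r: u\in Y_{\sigma(x)}\}.
	\end{equation*}
	This set is dense in $C\cap B_r$.
	Indeed, if $u=\pi_Iw$ and $Ah=-\abs w$, then $x+th\in G_u$ for every $x\in C\cap B_r$ and all small $t>0$.

	For $x_1,x_2\in G_u$, Step~2 bounds $\abs{N_0(x_1)u-N_0(x_2)u}$ by $\abs u$ times the right hand side of \eqref{eq:cont} or \eqref{eq:lip}, whenever these apply.
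	Hence $x\mapsto N_0(x)u$ extends continuously from $G_u$ to $C\cap B_r$.
	We call the extension $N(x)u$.
	It is linear in $u$, as one sees by taking limits within $G_{\abs{u_1}+\abs{u_2}}$.
	The bound $\abs{N_0(x)u}\le2\gamma\varepsilon\abs u$ and the estimates \eqref{eq:lip} and \eqref{eq:cont} pass to the limit.
	They are uniform in $u$, so $N$ has the stated properties in the operator norm.
	Since $x\in G_{\sigma(x)}$, we have $N(x)\sigma(x)=F(x)$.
	Any other solution agrees with $N_0(x)$ on $Y_{\sigma(x)}$, so uniqueness follows from the density of $G_u$.
\end{proof}

\section{Transition Maps}\label{sec:transition}

The transition map between two adapted charts at the same point is an equivalence between their models.
The following setting is used in this section and the next.

\begin{assumption}\label{ass:theta}
	Let $\Theta\colon U\to\tilde U$ be a $C^1$-equivalence between two models $C$ and $\tilde C$.
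	All data of the second model carry a tilde.
\end{assumption}

For $z\in C\cap U$, the derivative $\Theta'(z)$ maps $T_C(z)$ onto $T_{\tilde C}(\Theta(z))$.
By Lemma~\ref{lem:basic}(iii), it restricts to an isomorphism $S_z\colon E_0\to\tilde E_0$.
In finite dimensions, $S_0$ maps $C$ locally onto $\tilde C$.
This is no longer true here.

\begin{example}
	In $C[-1,1]$, let $b(t)=t^2$ and $C=\{x\le b\}$.
	The map $\Theta(x)=b-e^{-x(1)}(b-x)$ is a smooth equivalence of $C$ with itself, and $S_0h=h+h(1)\,b$.
	For $0<\varepsilon<1$, the point $x=\min\{b,\varepsilon\}$ lies in $C$, but $S_0x=x+\varepsilon b$ does not.
\end{example}

We therefore use the derivatives at nearby points, where more inequalities are active.

\begin{theorem}[Rigidity]\label{thm:rigid}
	Under Assumption~\ref{ass:theta}, there is $c>0$ with the following property.
	For each $\eta>0$ there are $r,\tilde r>0$ and, for every $I\in\cI_r$, a closed ideal $I^\sharp\subset\tilde X$ and a lattice isomorphism $T_I\colon X/I\to\tilde X/I^\sharp$ with $\norm{T_I},\norm{T_I^{-1}}\le c$, such that:
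	\begin{enumerate}
		\item
		$I\subset J$ holds if and only if $I^\sharp\subset J^\sharp$.
		The range of $I\mapsto I^\sharp$ contains $\tilde\cI_{\tilde r}$, and with each of its members it contains all larger closed ideals.
		\item
		There are continuous maps $M_I\colon C\cap B_r\to Z(X/I)$, whose values are lattice automorphisms, with $M_I(0)=\id$ and
		\begin{equation}\label{eq:factor}
			\pi_{I^\sharp}\bigl(\tilde b-\tilde A\Theta(x)\bigr)=T_I\,M_I(x)\,\pi_I(b-Ax)\quad\text{for all } x\in C\cap B_r.
		\end{equation}
		In particular, $T_I\pi_Ib=\pi_{I^\sharp}\tilde b$.
		For $I\subset J$, the operator $T_IM_I(x)$ induces $T_JM_J(x)$.
		\item
		The operators $R_I=\pi_{I^\sharp}\tilde AS_0-T_I\pi_IA$ satisfy $\norm{R_I}\le\eta$.
		\item
		If $\Theta$ is of class $C^2$, then every $M_I$ has Lipschitz constant $c$, and
		\begin{equation}\label{eq:order}
			\abs{R_Ih}\le c\norm h\,\pi_{I^\sharp}\tilde b\quad\text{for all } h\in E_0.
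		\end{equation}
	\end{enumerate}
\end{theorem}
\begin{proof}
	Choose $B_{r_0}\subset U$ such that $\Theta'$ and its inverse are bounded on $B_{r_0}$, and such that $\Theta'$ is Lipschitz there if $\Theta\in C^2$.
	Constants below depend only on these bounds and on the models, so they remain valid when $r_0$ is decreased.
	Let $\zeta$ be the oscillation of $\Theta'$ on $B_{r_0}$.
	It tends to $0$ with $r_0$.

	\emph{Step 1: Faces correspond to faces.}
	Let $z\in C\cap B_{r_0}$.
	By Lemma~\ref{lem:basic}(iii), the surjection $\pi_{I(z)}A$ has kernel $L_C(z)$ and maps $T_C(z)$ onto the negative cone.
	The same holds at $\Theta(z)$.
	Hence $S_z$ induces a linear order isomorphism, and thus a lattice isomorphism, of $X/I(z)$ onto $\tilde X/\tilde I(\Theta(z))$.
	Consequently, the relation
	\begin{equation*}
		\tilde A^{-1}I^z=S_zA^{-1}I
	\end{equation*}
	defines a bijection $I\mapsto I^z$ from the closed ideals containing $s(z)$ onto those containing $\tilde s(\Theta(z))$.
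	Moreover, there are lattice isomorphisms
	\begin{equation}\label{eq:D}
		D_I^z\colon X/I\to\tilde X/I^z,\qquad D_I^z\pi_IA=\pi_{I^z}\tilde AS_z,
	\end{equation}
	with $\norm{D_I^z}\le\gamma\norm{\tilde AS_z}$ and $\norm{(D_I^z)^{-1}}\le\tilde\gamma\norm{AS_z^{-1}}$.

	We claim that, for small $r_0$ and all $z\in C_I\cap B_{r_0}$ and $y\in C_J\cap B_{r_0}$,
	\begin{equation}\label{eq:monotone}
		I\subset J\quad\Leftrightarrow\quad I^z\subset J^y.
	\end{equation}
	Let $I\subset J$ and $w\in I^z$.
	Choose $h$ with $\tilde Ah=w$ and $\norm h\le\tilde\gamma\norm w$.
	Then $AS_z^{-1}h\in I\subset J$, and so $\tilde AS_yS_z^{-1}h\in J^y$.
	This gives
	\begin{equation*}
		\norm{\pi_{J^y}w}\le\tilde\gamma\norm{\tilde A}\norm{S_yS_z^{-1}-\id}\norm w\le\tfrac14\norm w
	\end{equation*}
	if $\zeta$ is small.
	Lemma~\ref{lem:ideals}(ii) yields $I^z\subset J^y$.
	The converse follows in the same way with $S_y^{-1}S_z$.

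	By \eqref{eq:monotone} with $J=I$, the ideal $I^\sharp=I^z$ does not depend on $z\in C_I\cap B_{r_0}$.
	Put $r=r_0/\kappa^2$ as in Theorem~\ref{thm:division}.
	For $I\in\cI_r$ such a point $z$ exists by Lemma~\ref{lem:basic}(ii).
	Every closed ideal containing $I^z$ is of the form $J^z$ with $J\supset I$.
	Next, let $H\in\tilde\cI_{\tilde r}$, and choose $\tilde z\in\tilde C_H$ with $\norm{\tilde z}\le2\tilde\gamma\tilde r$.
	If $\tilde r$ is small, then $z=\Theta^{-1}(\tilde z)$ satisfies $\norm z<r_0$ and $\norm{Az}<r$.
	We have $H=I^z$ for some $I\ni s(z)$, and $\norm{\pi_Ib}=\norm{\pi_IAz}<r$.
	This proves (i).

	\emph{Step 2: Factorization.}
	Fix $I\in\cI_r$ and $z\in C_I\cap B_{r_0}$, and put $D=D_I^z$.
	Extend $\tilde A$ to a bounded operator on $\tilde E$, and consider
	\begin{equation*}
		F(x)=D^{-1}\pi_{I^\sharp}\bigl(\tilde b-\tilde A\Theta(x)\bigr)-\pi_Is(x).
	\end{equation*}
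	For $x\in C\cap B_{r_0}$, relation \eqref{eq:D} gives $F'(x)=D^{-1}\pi_{I^\sharp}\tilde A(S_z-S_x)$.
	Its norm is $O(\zeta)$, uniformly in $I$.
	If $J\supset I$, then $z\in C_J$, so $D$ maps $J/I$ onto $J^\sharp/I^\sharp$.
	For $x\in C_J\cap B_{r_0}$ we have $\tilde s(\Theta(x))\in J^x=J^\sharp$.
	Hence \eqref{eq:vanish} holds.

	Theorem~\ref{thm:division} provides central operators $N(x)$ of norm $O(\zeta)$ with $F(x)=N(x)\pi_Is(x)$.
	We may assume $\norm{N(x)}\le\frac12$.
	Then $\id+N(x)$ and its inverse differ from $\id$ by central operators of norm at most $1$.
	By Lemma~\ref{lem:ideals}(i), both are positive.
	Thus \eqref{eq:factor} holds with the lattice isomorphisms
	\begin{equation*}
		T_I=D(\id+N(0)),\qquad M_I(x)=(\id+N(0))^{-1}(\id+N(x)).
	\end{equation*}
	For every $J\supset I$, the operator $T_IM_I(x)$ maps $J/I$ onto $J^\sharp/I^\sharp$, and so it induces an operator $W(x)\colon X/J\to\tilde X/J^\sharp$.
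	For the same reason, $T_J^{-1}W(x)-M_J(x)$ leaves all closed ideals invariant, and is therefore central.
	It is continuous in $x$ and annihilates $\pi_Js(x)$.
	By the uniqueness in Theorem~\ref{thm:division}, it vanishes.
	This proves (ii).

	\emph{Step 3: Estimates.}
	We have $R_I=\pi_{I^\sharp}\tilde A(S_0-S_z)-DN(0)\pi_IA$, whose norm is $O(\zeta)$.
	This gives (iii) for small $r_0$.
	If $\Theta\in C^2$, then $F'$ is Lipschitz uniformly in $I$, and hence the maps $M_I$ have a common Lipschitz constant $c_1$.
	By \eqref{eq:factor} and Lemma~\ref{lem:ideals}(i),
	\begin{equation}\label{eq:relative}
		\abs{\pi_{I^\sharp}\tilde s(\Theta(x))-T_I\pi_Is(x)}\le c_1\norm x\,T_I\pi_Is(x)\quad\text{for } x\in C\cap B_r.
	\end{equation}
	Insert $x=th$ with $Ah\le0$, divide by $t$, and let $t\searrow0$.
	We obtain $\abs{R_Ih}\le c_1\norm h\,\pi_{I^\sharp}\tilde b$.
	For general $h$, the estimate \eqref{eq:order} follows from \eqref{eq:split}.
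\end{proof}

\begin{definition}[Index]
	The \emph{index} of a submanifold with lattice corners at $q$ is the system of pairs $(X/I,\pi_Ib)$, $I\in\cI_r$, of a model at $q$, together with the quotient maps between them.
	It is taken as a germ for $r\to0$, up to isomorphisms $(T_I)$ as in Theorem~\ref{thm:rigid}.
\end{definition}

By Theorem~\ref{thm:rigid}, the index depends only on the set $\cK$ and the point $q$.
For finite-dimensional $X$ it amounts to the number of active inequalities.

\section{Linearization and Classification}\label{sec:linear}

For two classes of lattices, the operators $T_I$ can be assembled into a linear equivalence.
The first consists of the spaces $C(\Omega)$ with $\Omega$ compact Hausdorff, and includes $L^\infty$.
The second consists of the lattices with order continuous norm, and includes $L^p$ for $1\le p<\infty$ and all reflexive lattices.

In an order continuous lattice, each closed ideal $I$ is a projection band, so that $X/I$ can be identified with its disjoint complement $I^\perp$.
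Moreover, order intervals are weakly compact, order bounded increasing nets converge, and order bounded disjoint sequences tend to zero; see \cite[Sec.~2.4]{MN}.
We call a band \emph{inactive} if it has finite dimension and the component of $b$ is an interior point of its positive cone.
The corresponding inequalities are redundant near $x=0$.

\begin{theorem}[Linearization]\label{thm:linear}
	Under Assumption~\ref{ass:theta}, let $\tilde A$ have a bounded linear right inverse.
	Suppose that
	\begin{enumerate}
		\item $X=C(\Omega)$ and $\tilde X=C(\tilde\Omega)$ with compact Hausdorff spaces $\Omega$, $\tilde\Omega$, or
		\item $X$ and $\tilde X$ are order continuous and $\Theta$ is of class $C^2$.
	\end{enumerate}
	Then $C$ and $\tilde C$ are linearly equivalent.
\end{theorem}
\begin{proof}
	Let $\tilde A^\dagger$ be the right inverse.
	It suffices to find an isomorphism $S\colon E_0\to\tilde E_0$ that maps $C$ locally onto $\tilde C$, because we can use $\Theta'(0)$ on a complement of $E_0$.

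	(i) Apply Theorem~\ref{thm:rigid} with $\eta\norm{\tilde A^\dagger}\norm{S_0^{-1}}<1$.
	Let $I\in\cI_r$ be the ideal of functions vanishing on $\Sigma=\{b\le r/2\}$.
	Then $I^\sharp$ consists of the functions vanishing on a closed set $\tilde\Sigma$.
	Being a lattice isomorphism $C(\Sigma)\to C(\tilde\Sigma)$, the operator $T_I$ has the form $T_Iw=m\cdot(w\circ\theta)$ with a homeomorphism $\theta\colon\tilde\Sigma\to\Sigma$ and a continuous function $m>0$.
	Thus
	\begin{equation}\label{eq:weighted}
		\tilde b=m\cdot(b\circ\theta)\quad\text{on }\tilde\Sigma.
	\end{equation}
	Choose $0<\varepsilon<\tilde r$ with $c\,\varepsilon\le r/2$.
	The ideal of the set $\{\tilde b\le\varepsilon\}$ equals $J^\sharp$ for some $J$ with $\norm{\pi_Jb}\le r/2$.
	This implies $J\supset I$, hence $J^\sharp\supset I^\sharp$, and hence $\{\tilde b\le\varepsilon\}\subset\tilde\Sigma$.

	Take $\chi\in C(\tilde\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $\tilde\Sigma_1=\{\tilde b\le\varepsilon/2\}$, and $\chi=0$ on $\{\tilde b\ge\varepsilon\}$.
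	Multiplication by $\chi$, followed by extension by zero, is a contraction $C(\tilde\Sigma)\to C(\tilde\Omega)$.
	By the choice of $\eta$, the operator $S=S_0-\tilde A^\dagger\chi R_I$ is an isomorphism.
	For all $x\in E_0$ it satisfies
	\begin{equation*}
		\tilde b-\tilde ASx=m\cdot\bigl((b-Ax)\circ\theta\bigr)\quad\text{on }\tilde\Sigma_1.
	\end{equation*}
	The function $\tilde b$ is bounded away from zero outside $\tilde\Sigma_1$.
	By \eqref{eq:weighted}, so is $b$ outside $\theta(\tilde\Sigma_1)$.
	For small $x$, we conclude that $x\in C$ if and only if $Sx\in\tilde C$.

	(ii) We first observe that a band is inactive if the components of $b$ in all its non-zero sub-bands have norm at least $r$.
	Indeed, these components are order bounded, so there is no infinite disjoint sequence of non-zero sub-bands, and the dimension is finite.

	Take a maximal family of mutually disjoint, non-zero bands in each of which the component of $b$ has norm less than $r$.
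	Let $X_0$ be the disjoint complement of their union.
	By maximality and our observation, $X_0$ is inactive.
	The finite sums of the components converge in norm.
	Hence all but finitely many members of the family can be merged into one band, in which the component of $b$ still has norm less than $r$.
	We obtain a band decomposition
	\begin{equation*}
		X=X_0\oplus X_1\oplus\dots\oplus X_n\quad\text{with } I_j=X_j^\perp\in\cI_r\text{ for } j\ge1.
	\end{equation*}
	Two bands $I^\perp$ and $J^\perp$ are disjoint if and only if no proper closed ideal contains both $I$ and $J$.
	By Theorem~\ref{thm:rigid}(i), this property is preserved in both directions under $I\mapsto I^\sharp$.
	Thus the bands $\tilde X_j=(I_j^\sharp)^\perp$, $j\ge1$, are disjoint.
	Let $\tilde X_0$ be the disjoint complement of their sum.

	Suppose that the component of $\tilde b$ in a non-zero sub-band of $\tilde X_0$ had norm less than $\tilde r$.
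	This band would be $(J^\sharp)^\perp$ for some $J\in\cI_r$.
	Then $J^\perp$ would be a non-zero sub-band of $X_0$, contrary to maximality.
	Hence $\tilde X_0$ is inactive as well.

	Let $\Pi$ and $\tilde\Pi$ be the band projections onto $X_0^\perp$ and $\tilde X_0^\perp$.
	The direct sum $T$ of $T_{I_1},\dots,T_{I_n}$ is a lattice isomorphism between these bands, and $T\Pi b=\tilde\Pi\tilde b$.
	By \eqref{eq:order}, the operator $R=\tilde\Pi\tilde AS_0-T\Pi A$ maps the unit ball into $[-c\tilde b,c\tilde b]$.
	It therefore factors through the inclusion $C(Q)\cong\tilde X_{\tilde b}\to\tilde X$, which is weakly compact.
	Weakly compact operators on $C(Q)$ are strictly singular \cite[Sec.~5.5]{AK}, and a strictly singular perturbation of an isomorphism is Fredholm of index zero \cite[Vol.~I, Sec.~2.c]{LT}.
	Hence $S_1=S_0-\tilde A^\dagger R$ is Fredholm of index zero, and $\tilde\Pi\tilde AS_1=T\Pi A$.

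	Since $T\Pi A$ maps onto $\tilde X_0^\perp$, the range of $S_1$ has a complement inside $\ker\tilde\Pi\tilde A$.
	Add to $S_1$ a finite rank operator with values in this complement which maps $\ker S_1$ bijectively onto it.
	The result is an isomorphism $S$ with
	\begin{equation}\label{eq:intertwine}
		\tilde\Pi(\tilde b-\tilde ASx)=T\,\Pi(b-Ax)\quad\text{for all } x\in E_0.
	\end{equation}
	As $X_0$ and $\tilde X_0$ are inactive, $S$ maps $C$ locally onto $\tilde C$.
\end{proof}

The assumptions on the lattices cannot simply be dropped.

\begin{example}
	Let $X=\ell^\infty(L^2(0,1))$ and $b=(1,1,\dots)$.
	We use the slack $y$ as the variable and put $m_j=\int_0^1y_j$.
	The formulas
	\begin{equation*}
		\tilde y_1=\frac{1+t}{m_1}\,y_1,\qquad\tilde y_{j+1}=\frac{m_j}{m_{j+1}}\,y_{j+1}
	\end{equation*}
	define a smooth map $(y,t)\mapsto\tilde y$ near $(b,0)\in X\times\R$.
	It has the smooth inverse $t=\tilde m_1-1$, $y_j=\tilde m_{j+1}\tilde y_j/\tilde m_j$, and it maps $X_+\times\R$ locally onto $X_+$.
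	However, these two corners are not linearly equivalent, since only the first is locally invariant under translations along a line.
	Indeed, given $h\ne0$, set one entry $b_j$ to zero on a set of small positive measure on which $h_j\ne0$.
	The resulting point $y\ge0$ is close to $b$, and $y\pm th\ge0$ fails for every $t\ne0$.
\end{example}

We now turn to Hilbert manifolds.
For positive sequences, $\alpha_j\asymp\beta_j$ means that $\alpha_j/\beta_j$ is bounded and bounded away from zero for large $j$.

\begin{corollary}\label{cor:hilbert}
	Every model for which $E_0=E$ is a separable Hilbert space is linearly equivalent to a product of a Hilbert space of dimension $d$, the cone $\{x\le0\}$ in the sequence space $\ell^2$ with $n$ coordinates, where $0\le d,n\le\infty$, and a subcollection of the three sets
	\begin{equation*}
		\{x\in L^2(0,1):x\le0\},\qquad\{x\in L^2(0,1):x\le1\},\qquad\{x\in\ell^2:x\le\beta\}.
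	\end{equation*}
	Here $\beta\in\ell^2$ is an infinite, positive, non-increasing sequence.
	Two such products are $C^2$-equivalent if and only if $n=\tilde n$, the same types of factors occur, and
	\begin{enumerate}
		\item $d=\tilde d$, in case the last factor is absent;
		\item $\tilde d=d+k$ and $\tilde\beta_j\asymp\beta_{j+k}$ for some $k\in\mathbb Z$, in case it is present.
	\end{enumerate}
\end{corollary}
\begin{proof}
	We have $E\cong\ker A\times X$, so $X$ is isomorphic to a separable Hilbert space.
	For disjoint $w_j$, the norm of $\sum\pm w_j$ does not depend on the signs.
	By the parallelogram law, its square is uniformly comparable to $\sum\norm{w_j}^2$.
	Such a lattice is isomorphic to some $L^2(\nu)$ \cite[Vol.~II, Sec.~1.b]{LT}.
	Split the measure space into $\{b=0\}$ and $\{b>0\}$, and each of these into its atomic and non-atomic part.
	On the non-atomic part of $\{b>0\}$, divide by $b$ and replace $\nu$ by $b^2\nu$.
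	The isomorphism theorem for separable non-atomic measure algebras now gives the normal form.
	If $\{b>0\}$ has only finitely many atoms, we add them to the Hilbert space factor.

	For two $C^2$-equivalent normal forms we have \eqref{eq:intertwine}.
	The inactive bands consist of finitely many coordinates of the last factors, say $k_0$ and $\tilde k_0$.
	The isomorphism $T$ maps $\Pi b$ to $\tilde\Pi\tilde b$, and therefore it respects the four parts above.
	On atoms, it is a bijection combined with weights that are bounded and bounded away from zero.
	Hence $n=\tilde n$, the same factors occur, and decreasing rearrangement gives $\tilde\beta_{j+\tilde k_0}\asymp\beta_{j+k_0}$.
	Since $S$ maps $\ker\Pi A$ onto $\ker\tilde\Pi\tilde A$, we also have $d+k_0=\tilde d+\tilde k_0$.
	This proves necessity, with $k=k_0-\tilde k_0$.
	For sufficiency, move finitely many coordinates of the last factors into the Hilbert space factors, and rescale the remaining ones.
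\end{proof}

For instance, the sets $\{x\in\ell^2:x_j\le j^{-\alpha}\}$ with $\alpha>\frac12$ are pairwise not $C^2$-equivalent, although each of them has tangent cone $\ell^2$ at $0$.
No countable list of models is therefore sufficient.

\begin{corollary}\label{cor:C}
	Let $\Omega$, $\tilde\Omega$ be compact metric spaces, and let $b\ge0$, $\tilde b\ge0$ be continuous functions on them, each of which is positive on an uncountable set.
	The sets $\{x\le b\}\subset C(\Omega)$ and $\{x\le\tilde b\}\subset C(\tilde\Omega)$ are $C^1$-equivalent if and only if \eqref{eq:weighted} holds for some continuous $m>0$ and some homeomorphism $\theta\colon\tilde\Sigma\to\Sigma$ between closed neighborhoods of $\{\tilde b=0\}$ and $\{b=0\}$.
\end{corollary}
\begin{proof}
	Necessity was shown in the proof of Theorem~\ref{thm:linear}(i).
	Conversely, replace $\Sigma$ by a small sublevel set of $b$, and $\tilde\Sigma$ by its preimage, so that both complements are uncountable.
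	The restriction maps to $\Sigma$ and $\tilde\Sigma$ have bounded right inverses \cite{Dugundji}.
	Their kernels are hyperplanes in spaces of continuous functions on uncountable compact metric spaces.
	By Milutin's theorem, all such spaces are isomorphic \cite[Sec.~4.4]{AK}, and hence so are the kernels.
	An isomorphism of the kernels, combined with $w\mapsto m\cdot(w\circ\theta)$, is a linear equivalence.
\end{proof}

Thus the germ at $x=0$ of the constraint $x(t)\le\abs t^2$ on $[-1,1]^d$ determines $d$, by invariance of domain.
Neither the ambient Banach space nor the tangent cone does so.

\section{First- and Second-Order Optimality Conditions}\label{sec:opt}

We return to \eqref{eq:problem}.
In this section, $\cM$, $\cN$, $f$, $g$ and all charts are of class $C^2$, and $\cK$ is a submanifold with lattice corners.
Tangent spaces are denoted by $\cT_q\cN$, and a subscript $\psi$ indicates the representative in a chart.

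In Banach spaces, the constraint qualification of \cite{ZK} involves the cone $\R_+C$ of feasible directions, rather than its closure.
For general convex sets this cone is not preserved by diffeomorphisms, as a half plane and the epigraph of a parabola show.
For lattice corners it is.

\begin{proposition}\label{prop:inner}
	Let $\Theta$ be a $C^2$-equivalence between models.
	Then
	\begin{equation*}
		(1+c\norm x)^{-1}\,\Theta'(0)\,x\in\tilde C\quad\text{for all sufficiently small } x\in C.
	\end{equation*}
	Consequently, the cone of inner tangent vectors $\cT_q^i\cK=\{w\in\cT_q\cN:w_\psi\in\R_+C\}$ does not depend on the chart $\psi$ adapted at $q$.
\end{proposition}
\begin{proof}
	For $I\in\cI_r$ and $x\in C$, the estimate \eqref{eq:order} gives
	\begin{equation*}
		\pi_{I^\sharp}\tilde AS_0x=T_I\pi_IAx+R_Ix\le(1+c\norm x)\,\pi_{I^\sharp}\tilde b.
	\end{equation*}
	All ideals in $\tilde\cI_{\tilde r}$ occur as some $I^\sharp$, so the first claim follows from Lemma~\ref{lem:basic}(iv).
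	For the second, apply it to $\Theta$ and to $\Theta^{-1}$.
\end{proof}

The Zowe--Kurcyusz--Robinson constraint qualification at a feasible point $p_*$, with $q=g(p_*)$, can now be stated as in finite dimensions:
\begin{equation}\label{eq:ZKRCQ}\tag{ZKRCQ}
	\image g'(p_*)-\cT_q^i\cK=\cT_q\cN.
\end{equation}
For instance, it holds when $g$ is the inclusion of $H^1([0,1],\cN_0)$ in $C([0,1],\cN_0)$ and $\cK$ is the set from Example~\ref{ex:maps}.
Indeed, the image of $g'(p_*)$ is then dense, and $\cT_q^i\cK$ has interior points.

A Lagrange multiplier at $p_*$ is an element $\mu\in(\cT_q^i\cK)^\circ$ with $f'(p_*)+\mu\,g'(p_*)=0$.
Following \cite{BHOS}, we associate with $\mu$ and a chart $\psi$ adapted at $q$ the Lagrangian $L_\psi=f+\mu_\psi\circ\psi\circ g$.
It is stationary at $p_*$, so its Hessian $L_\psi''(p_*,\mu)$ is a bilinear form on $\cT_{p_*}\cM$.
A vector $v$ is \emph{critical} if $f'(p_*)v=0$ and $w=g'(p_*)v$ lies in the closure of $\cT_q^i\cK$.
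In this case we define the curvature term
\begin{equation*}
	h_\psi(\mu,v)=\sup\bigl\{\mu_\psi z:\dist(tw_\psi+\tfrac12t^2z,C)=o(t^2)\text{ as } t\searrow0\bigr\},
\end{equation*}
with $\sup\emptyset=-\infty$.
It vanishes if $\dim X<\infty$, and otherwise accounts for the envelope-like effect of Kawasaki \cite{Kawasaki}.
We fix norms on the tangent spaces at $p_*$ and $q$.

\begin{proposition}\label{prop:hessian}
	Let $\mu$ be a Lagrange multiplier, let $\psi$ and $\tilde\psi$ be adapted at $q$, and put $\Theta=\tilde\psi\circ\psi^{-1}$.
	There is $c>0$ such that
	\begin{equation}\label{eq:hessian}
		\abs{\mu_{\tilde\psi}\Theta''(0)[w_\psi,w_\psi]}\le c\norm w\,\abs{\mu w}\quad\text{for all $w$ in the closure of }\cT_q^i\cK.
	\end{equation}
	For critical $v$, neither $L_\psi''(p_*,\mu)[v,v]$ nor $h_\psi(\mu,v)$ depends on $\psi$.
\end{proposition}
\begin{proof}
	We use Theorem~\ref{thm:rigid} with $I=I(0)$.
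	Then $I^\sharp=\tilde I(0)$, and $R_I=0$ by \eqref{eq:order}.
	By Lemma~\ref{lem:basic}(iii), the restriction of $\mu_{\tilde\psi}$ to $\tilde E_0$ equals $\lambda\pi_{I^\sharp}\tilde A$ with a positive functional $\lambda$.
	Hence $\mu_\psi=\mu_{\tilde\psi}\Theta'(0)$ equals $\lambda T_I\pi_IA$ on $E_0$.
	Applying $\lambda$ to \eqref{eq:relative}, we find
	\begin{equation*}
		\abs{\mu_{\tilde\psi}\Theta(x)-\mu_\psi x}\le c_1\norm x\,\abs{\mu_\psi x}\quad\text{for } x\in C\cap B_r.
	\end{equation*}
	Insert $x=tw_\psi$ with $w\in\cT_q^i\cK$, divide by $t^2$, and let $t\searrow0$.
	This proves \eqref{eq:hessian} on $\cT_q^i\cK$, and by continuity on its closure.

	For any $v$ and $w=g'(p_*)v$, the chain rule gives
	\begin{equation}\label{eq:difference}
		\bigl(L_{\tilde\psi}''(p_*,\mu)-L_\psi''(p_*,\mu)\bigr)[v,v]=\mu_{\tilde\psi}\Theta''(0)[w_\psi,w_\psi].
	\end{equation}
	If $v$ is critical, then $\mu w=0$, so this number vanishes by \eqref{eq:hessian}.
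	The sets in the definitions of $h_\psi$ and $h_{\tilde\psi}$ correspond under $z\mapsto\Theta'(0)z+\Theta''(0)[w_\psi,w_\psi]$.
	Hence the suprema agree as well.
\end{proof}

This extends the invariance result of \cite[Sec.~8]{BHOS}.
We need the full estimate \eqref{eq:hessian} because sufficient conditions in Banach spaces also involve nearly critical directions \cite{MZ}.

\begin{theorem}
	Let $p_*$ be feasible for \eqref{eq:problem}, and let $\psi$ be adapted at $q=g(p_*)$.
	\begin{enumerate}
		\item
		Suppose that $p_*$ is a local minimizer and that \eqref{eq:ZKRCQ} holds.
		Then Lagrange multipliers exist, and
		\begin{equation*}
			\sup_\mu\,\bigl(L_\psi''(p_*,\mu)[v,v]-h_\psi(\mu,v)\bigr)\ge0\quad\text{for all critical } v,
		\end{equation*}
		where $\mu$ ranges over all multipliers.
		Each term is independent of $\psi$.
		\item
		Suppose that there are a multiplier $\mu$ and $\alpha,\eta>0$ such that $L_\psi''(p_*,\mu)[v,v]\ge\alpha\norm v^2$ whenever
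		\begin{equation}\label{eq:nearly}
			f'(p_*)v\le\eta\norm v\quad\text{and}\quad\dist(g'(p_*)v,\cT_q^i\cK)\le\eta\norm v.
		\end{equation}
		Then $p_*$ is a strict local minimizer with quadratic growth.
		If this hypothesis holds in one adapted chart, then it holds in all of them, with other values of $\alpha$ and $\eta$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	(i) In charts, \eqref{eq:problem} is a $C^2$ problem in Banach spaces with the closed convex constraint set $C$, and \eqref{eq:ZKRCQ} is Robinson's constraint qualification.
	For such problems, the existence of multipliers and the stated inequality are \cite[Thms.~3.9 and~3.45]{BS}.
	Their invariance follows from Propositions~\ref{prop:inner} and~\ref{prop:hessian}.

	(ii) We work in charts with $p_*=0$.
	A small feasible $v$ satisfies $g(v)\in C$ and $g'(0)v=g(v)+O(\norm v^2)$, and hence the second condition in \eqref{eq:nearly}.
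	If it violates the first, then $f(v)-f(0)\ge\frac\eta2\norm v$.
	Otherwise, $\mu_\psi g(v)\le0$ yields
	\begin{equation*}
		f(v)-f(0)\ge L_\psi(v)-L_\psi(0)\ge\tfrac\alpha2\norm v^2+o(\norm v^2).
	\end{equation*}
	For the last claim, let $v$ satisfy \eqref{eq:nearly}, and choose $w\in\cT_q^i\cK$ with $\norm{g'(p_*)v-w}\le2\eta\norm v$.
	Then $0\le-\mu w\le(1+2\norm\mu)\eta\norm v$.
	By \eqref{eq:hessian} and \eqref{eq:difference}, the Hessians in two adapted charts differ at $v$ by $O(\eta)\norm v^2$.
	It remains to decrease $\eta$.
\end{proof}

\section{Conclusion and Outlook}

Corners of infinite index that are modeled on Banach lattices require a right hand side $b$ in their local models.
We have shown that the nearly active inequalities introduced in this way belong to the set itself: a change of adapted charts can only relabel and rescale them.
This yields an intrinsic index and, for $C^2$ charts, the invariance of the first- and second-order theory.
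Under the assumptions of Theorem~\ref{thm:linear}, it also reduces the smooth classification of corners to the linear one.

From Section~\ref{sec:def} on, our proofs use that the norm of $X$ is monotone.
Sobolev manifolds are covered as the domain $\cM$, but a space such as $H^1_0(\Omega)$ is not covered as the lattice $X$.
Lemma~\ref{lem:ideals}(ii) fails in $H^1(0,1)$, since point evaluations depend continuously on the point in the dual norm.
We do not know which form of Theorem~\ref{thm:rigid} holds for such spaces.

\end{document}
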